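# Hardness and Undecidability of a Linear Continuous Transportation Problem

Claude

*Autonomous unpublished manuscript*

Soil is to be carried from one region to another, and no particle may travel farther than a given distance. We prove that deciding whether all the soil can be carried is coNP-hard for plane polygonal regions with rational vertices written in binary, and undecidable for bounded semialgebraic regions of $\mathbb R^3$. For rational polyhedral regions of $\mathbb R^3$, computing the largest transportable volume to a precision written in binary is PSPACE-complete.

## 1. Introduction

The questions studied here come from an earthworks problem of Andjel, Lopes, and Martinez [2].

Let $J,A\subset\mathbb R^d$ be bounded measurable sets and let $D>0$. We denote by $z=z(J,A,D)$ the supremum of $\int f(x,y)\,dx\,dy$ over the nonnegative $f\in L^1(\mathbb R^d\times\mathbb R^d)$ such that

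$$f(x,y)=0\qquad\text{if } \|x-y\|>D, \tag{1}$$

$$\int f(x,y)\,dy\le 1_J(x),\qquad \int f(x,y)\,dx\le 1_A(y). \tag{2}$$

Thus $z$ is the largest volume that can be taken from $J$ to $A$ with hauls of length at most $D$.

For arbitrary integrable densities in the plane, [2] encloses $z$ between the values of two linear programs on a grid and proves that both converge to $z$. Two questions remain. Can the cost of computing $z$ be made polynomial in the number of digits required? Can one decide whether the whole job is possible, that is, whether $z=|J|$? We show that the first answer is negative for polygonal regions unless $\mathrm P=\mathrm{NP}$, and that the second is negative for semialgebraic solids.

We know of no earlier hardness result for this problem. For finite plane point sets it is solved in polynomial time; see Cabello et al. [4]. There are approximation schemes for the earth mover's distance between unions of simplices [12] and for transport between plane histograms [1]. Taşkesen, Shafieezadeh-Abadeh, and Kuhn [16] proved that semidiscrete transport is #P-hard, but their dimension grows with the input. Here it is two or three.

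Several ingredients are borrowed. The graph in Lemma 3 and its use for the partition problem are adapted from Zadeh [17] and Disser and Skutella [6]. That one concave quadratic term can make a program hard is due to Pardalos and Vavasis [13]. Simulation of machines by interval maps with infinitely many pieces appears in Koiran, Cosnard, and Garzon [11]. Our work is to realize such systems by distance constraints between two sets of positive volume, and to generate the infinitely many pieces from finite data.

We use the following notation. The Euclidean norm is $\|\cdot\|$, the volume of $S$ is $|S|$, and its closed $D$-neighborhood is $S^D$. The image of a measure $\xi$ under a map $f$ is $f_*\xi$. Positive and negative parts are written $r^+$ and $r^-$. Objects which supply soil are called *red*, and those which receive it *blue*.

## 2. Main Results

A *polygonal* or *polyhedral region* is a finite union of triangles or tetrahedra with disjoint interiors and rational vertices. A *semialgebraic region* is given by a Boolean combination of polynomial inequalities with integer coefficients. Regions need not be connected. All numbers, including $D$ and the tolerance $\varepsilon$, are rational and written in binary.

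**THEOREM 1.** *For disjoint polygonal regions $J,A\subset\mathbb R^2$ of equal area, it is coNP-hard to decide whether $z=|J|$. It is NP-hard to compute $z$ within a given $\varepsilon$.*

**THEOREM 2.** *For disjoint polyhedral regions $J,A\subset\mathbb R^3$, computing $z$ within a given $\varepsilon$ is PSPACE-hard and can be done in polynomial space.*

**THEOREM 3.** *No algorithm decides, for disjoint bounded semialgebraic regions $J,A\subset\mathbb R^3$, whether $z(J,A,1)=|J|$.*

Each construction places mass on short segments or curves and then thickens them. We therefore begin with measures.

Let $\mu,\nu$ be finite measures of compact support. A *plan* is a nonnegative measure on $\{\|x-y\|\le D\}$ whose marginals are at most $\mu$ and $\nu$. Let $z(\mu,\nu,D)$ be the largest mass of a plan; it is attained by weak compactness. The next lemma uses the dilation argument of [2].

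**LEMMA 1.** $z(J,A,D)=z(1_J\,dx,1_A\,dy,D)$.

*Proof.* Every admissible $f$ gives a plan. Conversely, dilate a plan by a factor $t<1$. Convolve it in each variable with a smooth probability density supported in the ball of radius $(1-t)D/2$ about the origin. The result has a density satisfying (1). Its marginals are bounded by functions $\varphi_t,\psi_t$ which tend to $1_J,1_A$ in $L^1$ as $t\to1$. Multiplication by $\min\{1,1_J(x)/\varphi_t(x),1_A(y)/\psi_t(y)\}$ restores (2), and removes a mass of at most $\int|\varphi_t-1_J|+\int|\psi_t-1_A|$. ∎

For every closed set $S$ we clearly have

$$z(\mu,\nu,D)\le\mu(\mathbb R^d)-\mu(S)+\nu(S^D). \tag{3}$$

By Strassen's theorem [14], if the total masses agree and $\mu(S)\le\nu(S^D)$ for all closed $S$, then $z(\mu,\nu,D)=\mu(\mathbb R^d)$. Also, if $\mu',\nu'$ are obtained from $\mu,\nu$ by moving mass a distance at most $r$, then

$$z(\mu,\nu,D-2r)\le z(\mu',\nu',D)\le z(\mu,\nu,D+2r). \tag{4}$$

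We now introduce the first auxiliary problem. Let $G$ be a finite connected subgraph of the square lattice. Each edge has an orientation $e=(v,w)$, a rational offset $c_e$, and a cost $\omega_e(r)=\alpha_er^++\beta_er^-$ with rational $\alpha_e,\beta_e\ge1$. Each vertex has a continuous, compactly supported, piecewise quadratic function $g_v$ with rational data. The problem is

$$(\mathrm{P1})\qquad \text{minimize } H(t)=\sum_{e=(v,w)}\omega_e(t_w-t_v-c_e)-\sum_v g_v(t_v)\quad\text{over real } t_v.$$

Let $B\ge2$ be an integer bounding the number of vertices and all $|c_e|,\alpha_e,\beta_e,|g_v|,|g_v'|$, with every $g_v$ supported in $[-B,B]$.

**LEMMA 2.** *In polynomial time one can construct disjoint polygonal regions $J,A$ of equal area, and rationals $D>0$ and $\varepsilon\ge B^{-O(1)}$, with the following properties. If $H\ge0$ everywhere, then $z=|J|$. If $H\le-1/B$ somewhere, then $z\le|J|-\varepsilon$.*

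*Proof.* Put $R=4B^3$, and let $[s]$ be the point of $[-R,R]$ nearest to $s$. Define $H_R$ like $H$, with $[t_w-c_e]-[t_v]$ as the argument of $\omega_e$. If either $H(t)$ or $H_R(t)$ is negative, then some $|t_v|\le B$, and every argument of an $\omega_e$ in that sum has modulus at most $B^2$. Proceeding along the edges of $G$, we find that all $|t_v|\le B^3$. Hence $H(t)=H_R(t)$ whenever either is negative.

Color $\mathbb Z^2$ red and blue as a chessboard, and call its unit edges *channels*. Join two channels when they are perpendicular and share an endpoint. This graph is a square lattice, so we may regard the vertices of $G$ as channels.

Let $\lambda>0$ be small. Suppose that the channel $v$ leaves $P\in\mathbb Z^2$ in the unit direction $n$. Define the *level* of $x=P+\lambda\xi$ by

$$\ell_v(x)=n\cdot\xi-4R\quad(P\text{ red}),\qquad \ell_v(x)=4R-n\cdot\xi\quad(P\text{ blue}).$$

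We use two kinds of segments, called *rods*, each with the color of the nearby lattice point.

- At each end of a channel $v\in G$, the *axial rod* consists of the points on the channel with $|\ell_v|\le2R$. It is attached to $v$.
- For $e=(v,w)$, the *diagonal rod* at the common endpoint is given by $|\ell_v|\le R$ and $\ell_w=\ell_v+c_e$. It is attached to $v$ and $w$.

Distinct rods are at least $2R\lambda$ apart. If a red $x$ and a blue $y$ lie on rods attached to the same channel $v$, then

$$\|x-y\|=1-8R\lambda+\lambda\big(\ell_v(y)-\ell_v(x)\big)+O(\lambda^2R^2), \tag{5}$$

with a nonnegative error. All other red–blue distances are at least $1-6R\lambda$.

Define a red measure $\mu$ and a blue measure $\nu$ by adding up the following densities with respect to level. The diagonal rod of $e=(v,w)$ has density $\alpha_e+\beta_e$. On the axial rods of the opposite color, we add a constant density on the levels $[-R,R]$ of $v$, and another on the levels $[-R+c_e,R+c_e]$ of $w$. These constants are $(\beta_e,\alpha_e)$ if the diagonal rod is red, and $(\alpha_e,\beta_e)$ if it is blue. Finally, we add $(g_v')^+$ on the red axial rod of $v$ and $(g_v')^-$ on the blue one. The total masses are equal.

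Let $S(t)$ be the set of red points with $\ell_v\le t_v$ for every channel $v$ attached to their rod. Let $N(t)$ be the set of blue points for which this holds for some attached channel. Then

$$\nu(N(t))-\mu(S(t))=H_R(t). \tag{6}$$

Indeed, with $p=[t_v]$ and $q=[t_w-c_e]$, the edge $e$ contributes either

$$\beta_ep+\alpha_eq-(\alpha_e+\beta_e)\min(p,q)\quad\text{or}\quad(\alpha_e+\beta_e)\max(p,q)-\alpha_ep-\beta_eq.$$

Both equal $\omega_e(q-p)$. The remaining densities contribute $-\sum g_v(t_v)$.

For a small rational constant $c>0$, put $\eta=cB^{-3}$, $\lambda=c\eta R^{-2}$, and $D=1-8R\lambda+\eta\lambda$.

Suppose that $H\ge0$, and let $S$ be a closed set of red points. Let $t_v$ be the largest level $\ell_v$ of a point of $S$ on a rod attached to $v$, or $-3R$ if there is none. Then $S\subset S(t)$, and $N(t)\subset S^{D-\eta\lambda/2}$ by (5). By (6) and Strassen's theorem, all of $\mu$ can be carried within distance $D-\eta\lambda/2$.

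Suppose instead that $H(t)\le-1/B$. The blue points within $D+\eta\lambda/2$ of $S(t)$ belong to $N(t+2\eta)$. Its mass exceeds that of $N(t)$ by $O(\eta B^2)\le1/(2B)$. By (3), a mass of at least $1/(2B)$ cannot be carried within this distance.

Now thicken each rod in a transversal coordinate direction, to a width equal to $\rho=c\eta\lambda/B$ times its density. The densities are piecewise linear, so we obtain polygonal regions $J,A$. Their area measures are $\lambda\rho\mu$ and $\lambda\rho\nu$, moved by at most $\eta\lambda/4$. The result follows from (4), with $\varepsilon=\lambda\rho/(2B)$. ∎

The *partition problem* asks whether positive integers $a_1,\dots,a_n$ admit signs $\epsilon_k=\pm1$ with $\sum\epsilon_ka_k=0$. It is NP-complete [10]. Put $M=1+\sum a_k$, $N=2^{n+2}M$, and $\delta=1/(20n)$.

**LEMMA 3.** *In polynomial time one can construct an instance of (P1), with $1/\delta\le B\le N^{O(1)}$, such that $H$ takes the value $-\delta$ if a partition exists, and $H\ge0$ otherwise.*

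*Proof.* Put $c_k=2^kM+a_k$, $c_k'=2^kM$, and $K=CN^6$ for a large constant $C$. Call an edge *rigid* if its cost is $K|t_w-t_v|$.

Take variables $p_k,q_k$ for $0\le k\le n$, and join $p_0,q_0$ by a rigid edge. For each $k\ge1$ introduce four edges of cost $c_kr^++Kr^-$, whose arguments $r$ are

$$p_{k-1}-p_k+\tfrac{c_k}2,\quad p_{k-1}-q_k+\tfrac{c_k}2,\quad p_k-q_{k-1}+\tfrac{c_k}2,\quad q_k-q_{k-1}+\tfrac{c_k}2. \tag{7}$$

Make a primed copy using $c_k'$, and identify $p_n'=p_n$, $q_n'=q_n$.

The graph is a chain of $2n+1$ pairs and has degree at most four. It is planar: place the $j$th pair at $\pm j$ on the horizontal or vertical axis, according to the parity of $j$. Consecutive pairs span nested rhombi, and the two rigid edges go inside the first and outside the last. A planar graph of degree at most four can be drawn in polynomial time on a grid of polynomial size, with internally disjoint paths as edges [15]. On each such path, give one edge the original cost and make the others rigid.

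Let $C_0=\sum(c_k^2+c_k'^2)$. Attach a function $g$ to $p_n$ and a function $\tilde g$ to $q_n$, where

$$g(t)=2t^2+C_0+\delta\quad(|t|\le N-1),\qquad \tilde g(t)=-4N|t|\quad(|t|\le2N).$$

They vanish for $|t|\ge N$ and $|t|\ge3N$, respectively, and are linear on the remaining intervals. All other vertex functions are zero. Considering separately $|q|\le2N$ and $|q|>2N$, we get

$$g(p)+\tilde g(q)\le2(p-q)^2+C_0+\delta\qquad\text{for }|p|\le N. \tag{8}$$

Write $d_k=p_k-q_k$ and $u_k=d_{k-1}+c_k-|d_k|$. The four numbers (7) have sum $2(d_{k-1}+c_k)$. Moreover, $u_k$ is a sum of two of them, and $d_k$ is a difference of two of them. Telescoping gives

$$\sum_k2c_k(d_{k-1}+c_k)=\sum_kc_k^2+d_n^2-d_0^2+\sum_k\big(u_k^2+2u_k|d_k|\big). \tag{9}$$

Suppose that $\sum\epsilon_ka_k=0$. Choose signs $s_k$ with $\epsilon_k=s_k\cdots s_n$. Put $d_0=0$, $d_k=s_k(d_{k-1}+c_k)$, and $p_k=-q_k=d_k/2$. Since $c_k>c_1+\dots+c_{k-1}$, all $u_k$ vanish and all numbers (7) are nonnegative. The same signs in the primed copy give $d_n'=d_n$. Extend the variables constantly along rigid edges, and translate them all so that $q_n=0$. Since $|d_n|\le N-1$, (9) gives $H=-\delta$.

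Conversely, suppose that $H<0$. Then $|p_n|\le N$ and the total edge cost is $O(N^2)$. The differences along all rigid edges therefore add up to $O(N^2/K)$ in absolute value. Each number (7) lies between $-O(N^2/K)$ and $O(N^2)$. Thus, in both copies,

$$|d_0|=O(N^2/K),\qquad u_k\ge-O(N^2/K),\qquad |d_k|=O(N^2).$$

By (8) and (9),

$$0>H\ge\sum_k(u_k^2+u_k'^2)-\delta-O(N^5/K).$$

So $\sum(u_k^2+u_k'^2)<2\delta$, and $\sum(|u_k|+|u_k'|)<1/2$. Iterating $d_k=\pm(d_{k-1}+c_k-u_k)$ in both copies gives signs with

$$\Big|\sum\epsilon_kc_k-\sum\epsilon_k'c_k'\Big|<1.$$

This integer is therefore zero. Hence $\sum\epsilon_ka_k$ is divisible by $M$, and so it vanishes. ∎

*Proof of Theorem 1.* Combine Lemmas 2 and 3. We have $z=|J|$ if there is no partition, and $z\le|J|-\varepsilon$ if there is one. An approximation within $\varepsilon/3$ distinguishes the two cases. ∎

In space we use a second auxiliary problem. Let $I=(0,h_0]$, and consider a finite directed graph, with loops allowed. Each arc $e$ has an increasing smooth map $f_e$ from a subinterval $I_e\subset I$ into $I$, with derivative bounded away from zero. It also has a *capacity* $\kappa_e$, which is a measure on $I_e$. Each node $v$ has a *supply* $b_v$, which is a signed measure on $I$. All these measures have bounded densities. We look for measures $\xi_e$ such that

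$$(\mathrm{P2})\qquad 0\le\xi_e\le\kappa_e,\qquad \sum_{e\text{ leaving }v}\xi_e-\sum_{e\text{ entering }v}(f_e)_*\xi_e\ge b_v\quad\text{for all }v.$$

Our networks will consist of directed cycles meeting only at one node $o$, and of pendant nodes carrying a loop. They can be made planar of degree at most three. To do so, replace $o$ by a directed path with identity maps, whose capacities are a large integer multiple of $dh$. Attach the incoming arcs one per node, then place $b_o$, and then attach the outgoing arcs one per node, so that the cycles are nested. The other new supplies are zero. Feasibility is unchanged, and we assume that this has been done.

Now color all nodes red. Replace each arc $e$ by a path of even length with alternating colors, and *mark* one interior edge of the path. Give each vertex $i$ a measure $\mu_i$ on $I$:

- an interior vertex before the marked edge has $\kappa_e$;
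- an interior vertex after it has $(f_e)_*\kappa_e$;
- a node $v$ has $\big(b_v+\sum_{e\text{ entering }v}(f_e)_*\kappa_e\big)^+$.

Across a marked edge, the parameter $h$ *corresponds* to $f_e(h)$. Across other edges it corresponds to itself.

**LEMMA 4.** *(P2) is feasible if and only if all the red mass can be sent to corresponding parameters at adjacent blue vertices without exceeding the blue measures.*

*Proof.* Identify the parameters along each path by means of $f_e$. Given a solution of (P2), put $\xi_e,\kappa_e-\xi_e,\dots,\xi_e,\kappa_e-\xi_e$ on the successive edges. All interior vertices are exactly balanced. Each node sends at least its measure, and the surplus can be discarded.

Conversely, let $\xi_e\le\kappa_e$ be the measure on the first edge. The second edge carries at most $\kappa_e-\xi_e$, the third at least $\xi_e$, and so on. The last carries at most $\kappa_e-\xi_e$. The balance at each node now gives (P2). ∎

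**LEMMA 5.** *The paths can be chosen and drawn in the plane, with distinct vertices and edges of length one, so that:*

*(a) nonadjacent vertices of opposite colors are more than $2$ apart;*

*(b) each marked edge is the middle edge of a subpath which contains no node and is congruent to the polygonal line $(0,0),(0,1),(1,1),(1,2)$.*

*One such drawing has its vertices in $\mathbb Z^2$ and is found in polynomial time. In another, the edges at each vertex point into an open half-plane.*

*Proof.* Subdivide loops and multiple arcs, take a grid drawing [15], and magnify it by $100$. In the middle of a straight stretch of each path, say one heading east, insert a detour. It consists of the unit steps N, E, N, E, N, E, N, followed by four steps east and four south. Mark its second edge. We obtain an induced subgraph of $\mathbb Z^2$ whose nodes have even coordinates. This gives even path lengths, (a), and (b).

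For the second drawing, keep the nodes fixed. Rotate the edges outside the seven-step staircases by small angles so that every straight angle is bent. At a node of degree three, bend it toward the third edge. Then close each path by adjusting the directions of the fifth and sixth edges of its staircase. These edges are perpendicular, so the implicit function theorem applies. The right angles change only slightly, and (a) and (b) persist. ∎

*Proof of Theorem 2.* Fearnley and Jurdziński [7] proved that reachability is PSPACE-complete for finite automata with one counter confined to $[0,b]$, where the bound, increments, and interval guards are written in binary. Number the configurations consecutively, state by state, and represent configuration $j$ by the cell $(j,j+1]$.

Each transition becomes an integer translation $f_e(h)=h+a_e$ of an interval $I_e$ with integer endpoints. Take one node, with these maps as loops of capacity $dh$. Its supply has density $1$ on the initial cell, $-1$ on the target cell (assumed different), and $0$ elsewhere. A simple path to the target solves (P2). If there is no such path, the inequality in (P2) fails on the union of the reachable cells.

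Use the lattice drawing of Lemma 5. Let $B$ bound $h_0$, the number of vertices, and the total mass. For a vertex $i$ drawn at $P_i$, put $\mu_i$ on the rod $h\mapsto(P_i,\lambda h)$. At the two ends of a marked edge with translation $a$, use instead the tilted rods

$$h\mapsto(-a\lambda^2h,\ 1,\ \lambda h),\qquad k\mapsto\big(1-a\lambda^2k+\tfrac12a^2\lambda^2,\ 1,\ \lambda k\big),$$

written in the coordinates of (b). For every edge, the squared distance between points of its two rods is

$$1+\lambda^2(k-h-a)^2+O(\lambda^4B^4),$$

where $a=0$ for an unmarked edge.

Take $\lambda=cB^{-4}$, with $c$ a small rational constant, and $D=1+\lambda^3$. Thicken each rod by a horizontal rectangle with sides $\lambda^4$ and $\lambda^4$ times its density. This gives polyhedral regions of polynomial description length. If (P2) is feasible, Lemma 4 and (4) give $z=|J|$.

Otherwise, the finite transportation problem between cells is infeasible. Its masses are integers. By Hall's theorem, some set of red cells has mass at least one greater than that of the corresponding blue cells. Blue points within $1+2\lambda^3$ of these red cells lie within $O(\sqrt\lambda)$, in parameter, of those blue cells. The additional blue mass is $O(B\sqrt\lambda)<1/2$. By (3) and (4), $z\le|J|-\lambda^9/2$. This proves hardness.

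For the upper bound, let $L$ be the input length. Restricting plans to common parts shows that

$$|z(J,A,D)-z(J',A',D)|\le|J\triangle J'|+|A\triangle A'|. \tag{10}$$

Since $z(J,A,tD)=t^3z(J/t,A/t,D)$, it follows that $z$ is Lipschitz in the distance on $[D/2,2D]$, with constant $2^{L^{O(1)}}$.

Subdivide each tetrahedron barycentrically $j$ times. Its $24^j$ pieces have equal volume, and their diameters are at most $(3/4)^j$ times the original one. Let $q$ be a common denominator of the original volumes. Replace each piece by the appropriate integer number of atoms of mass $1/(24^jq)$ at its barycenter. By (4), for some $j=L^{O(1)}$, a maximum matching between atoms at distance at most $D$ determines $z$ within $\varepsilon$.

This bipartite graph has $2^{L^{O(1)}}$ vertices, and adjacency is computable in polynomial time. Maximum matching reduces to perfect matching by padding. Bipartite perfect matching on $n$ vertices has uniform circuits of size $n^{O(\log n)}$ and depth $O(\log^2n)$ [8]. Evaluating these circuits depth first takes space polynomial in $L$. ∎

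Theorem 3 needs exact distances, which we obtain by bending the rods. A *Nash function* will mean a real analytic function whose graph is semialgebraic over the real algebraic numbers. The implicit function theorem holds in this class.

**LEMMA 6.** *Let $f_0$ be a rational polynomial with $f_0(0)=0$ and $f_0'(0)>0$. Near $0$ there are Nash functions $\alpha,\beta=O(h^2)$ and $f=f_0+O(h^4)$ such that the curves*

$$\Gamma(h)=\big(\alpha(h),\sqrt{1-\alpha(h)^2},\,h\big),\qquad \tilde\Gamma(k)=\big(1+\beta(k),\,2-\sqrt{1-\beta(k)^2},\,k\big)$$

*satisfy, for some $c>0$ and all small $h,k$,*

$$\|\tilde\Gamma(k)-\Gamma(h)\|^2\ge1+c\,(k-f(h))^2,\quad\text{with equality if }k=f(h). \tag{11}$$

*Proof.* Put

$$Q(a,b,h,k)=(1+b-a)^2+\big(2-\sqrt{1-a^2}-\sqrt{1-b^2}\big)^2+(k-h)^2-1.$$

At the origin, the equations $Q=0$ and $Q_h+pQ_a=0$ have linear parts $2(b-a)$ and $2(h-k-p)$. They therefore determine $b$ and $k$ as Nash functions of $(h,a,p)$, with linear parts $a$ and $h-p$.

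Substitute $a=\alpha(h)=\alpha_2h^2+\alpha_3h^3+\alpha_4h^4$ and $p=\alpha'(h)$, and call the resulting functions $b(h)$ and $f(h)$. For $j=1,2,3$, the coefficient of $h^j$ in $f$ is $-(j+1)\alpha_{j+1}$ plus an expression in the earlier coefficients. We can thus choose $\alpha$ so that $f=f_0+O(h^4)$. Put $\beta=b\circ f^{-1}$.

The function $q(h,k)=Q(\alpha(h),\beta(k),h,k)$ satisfies $q=q_h=0$ on $k=f(h)$. Also $q_{hh}(0,0)=2-4\alpha_2=2f'(0)>0$. Taylor's formula in $h$ gives (11). ∎

A *FRACTRAN program* is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that gives an integer, and halts if there is none. Whether a given program halts from a given integer $n_0$ is undecidable [5].

**LEMMA 7.** *From a FRACTRAN program one can construct a network whose maps are identities or maps given by Lemma 6, with the following property. For every starting integer, and every half-integer $X_0$ above a computable bound, one can compute capacities and supplies on $I=(0,1/X_0]$, with bounded semialgebraic densities, for which (P2) is feasible if and only if the program never halts.*

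*Proof.* Let $m$ be the product of the denominators. The fraction chosen depends only on the residue $r$ modulo $m$. When it exists, call it $a_r$ and call $r$ *active*. Multiplying all fractions by a prime not dividing $m$, and $n_0$ by a power of that prime, does not change which instructions are executed. We may thus assume $a_r\ge5$ and, once $X_0$ is chosen, $n_0>X_0$. The run $n_0,n_1,\dots$ is then strictly increasing.

Lemma 6 provides maps

$$T(h)=\frac h{1+mh}+O(h^4),\qquad F_r(h)=\frac h{a_r}+O(h^4).$$

In the coordinate $X=1/h$, they are $X+m+O(X^{-2})$ and $a_rX+O(X^{-2})$. Put $\delta=1/(10\max a_r)$. For large $X_0$, all $X\ge X_0$, and all $j\ge0$, we have in this coordinate

$$|T^j(X)-X-jm|\le\delta/4,\qquad |F_r(X)-a_rX|\le\delta/4.$$

Write an integer $n>X_0$ as $n'+jm$ with $X_0<n'<X_0+m$. Define its *window* to be $W_n=T^j([n'-\delta,n'+\delta])$. This interval contains $[n-\delta/2,n+\delta/2]$ and lies in $[n-2\delta,n+2\delta]$. If $n$ has active residue $r$, it follows that

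$$W_{a_rn}\subset F_r(W_n)\subset\big(a_rn-\tfrac14,\ a_rn+\tfrac14\big). \tag{12}$$

Let $P_r$ be the union of the windows with residue $r$, and let $P$ be the union of all windows.

We return to the coordinate $h$ and define the measure

$$\theta=\big((T^{-1})'(h)-1\big)\,dh=\big(2mh+O(h^2)\big)\,dh.$$

Let $\theta_r$ be its pullback by $F_r$, so that $(F_r)_*\theta_r=\theta$ on $F_r(I)$. The ratio of the densities of $\theta_r$ and $\theta$ tends to $a_r^{-2}$ at $0$. For large $X_0$, both densities are therefore positive on $I$, and $\theta_r\le\theta$.

The sets $P_r$ have infinitely many components, so they cannot appear in the data. We make the network generate them. Call $Y$ a *pattern* if $Y=\bigcup_{j\ge0}T^j(Y_0)$, where $Y_0\subset(T(h_0),h_0]$ is a finite union of intervals with algebraic endpoints. The sets $P_r$, $I\setminus P_r$, and $P$ are patterns.

A *feeder* for $Y$ at a node $v$ is a new node with supply $1_{Y_0}(T^{-1})'\,dh$. It has a loop with map $T$ and capacity $dh$, and an identity arc to $v$ with capacity $\theta$. Putting $1_Y\,dh$ on the loop and $1_Y\theta$ on the arc satisfies its constraint with equality. In particular, its total supply is $\theta(Y)$.

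Conversely, evaluate the feeder's constraint on $Y$, for any solution of (P2). The two terms of the loop cancel, because $h\in Y$ if and only if $T(h)\in Y$. The arc must then carry mass $\theta(Y)$ on $Y$, which saturates it there. Thus a feeder can deliver exactly $1_Y\theta$, and must deliver at least that. Its effect is to add $1_Y\theta$ to the supply of $v$.

Take a node $o$ and, for each active $r$, a cycle $o\to u_r\to v_r\to o$ with capacities $\theta$. The last arc has map $F_r$, and the other two have identity maps. Assign supplies and feeders as in Table I.

TABLE I

| Node | Supply | Feeder for | Resulting supply |
|---|---|---|---|
| $o$ | $1_{W_{n_0}}\theta-\theta$ | $P$ | $1_{W_{n_0}}\theta-1_{I\setminus P}\,\theta$ |
| $u_r$ | $0$ | $I\setminus P_r$ | $1_{I\setminus P_r}\,\theta$ |
| $v_r$ | $\theta_r-2\theta$ | $P_r$ | $\theta_r-\theta-1_{I\setminus P_r}\,\theta$ |

Suppose that the program never halts. Let $U_r$ be the union of the $W_{n_t}$ with $n_t\equiv r$. On the three arcs of cycle $r$ put, respectively,

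$$1_{U_r}\theta,\qquad(1_{U_r}+1_{I\setminus P_r})\theta,\qquad1_{U_r}\theta_r.$$

The constraints at $u_r$ and $v_r$ hold, since $\theta_r\le\theta$. The node $o$ sends $\theta$ on each $W_{n_t}$ and receives $\theta$ on its image under the corresponding $F_r$. By (12), these images are disjoint, and the image of $W_{n_t}$ meets $P$ exactly in $W_{n_{t+1}}$. So the constraint at $o$ holds too.

Conversely, suppose that (P2) has a solution. The arc $o\to u_r$ carries nothing outside $P_r$, because the supply of $u_r$ already fills its outgoing arc there. We show by induction that the run reaches step $t$ and that $o$ sends at least $\theta$ on $W_{n_t}$. For $t=0$ this follows from the supply at $o$.

If it holds for $t$, the residue $r$ of $n_t$ must be active, and this mass must pass through $u_r$ to $v_r$. Then $v_r$ sends at least $\theta_r$ on $W_{n_t}$. By (12), $o$ receives at least $\theta$ on $W_{n_{t+1}}$. Its resulting supply there is zero, so it must send this mass on. Hence the program never halts. ∎

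It remains to replace the curves by solids without changing the answer.

*Proof of Theorem 3.* Take the network of Lemma 7 and the second drawing of Lemma 5. To a vertex $i$ drawn at $P_i$ assign the curve $\Gamma_i(h)=(P_i,h)$. At the ends of a marked edge whose map is not the identity, use instead the curves of Lemma 6, in the coordinates of (b). These lie on the unit cylinders around the two neighboring vertical lines.

Consequently (11) holds for every edge $ij$, with $i$ red and $j$ blue, when $f$ is the correspondence $f_{ij}$ across that edge. Define the unit vector

$$n_{ij}(h)=\Gamma_j(f_{ij}(h))-\Gamma_i(h).$$

Near $h=0$ we can choose horizontal Nash vector fields $E_i(h)$ and constants $\rho_{ij}>0$ with

$$E_i(h)\cdot n_{ij}(h)=E_j(f_{ij}(h))\cdot n_{ij}(h)=\rho_{ij}. \tag{13}$$

Indeed, at a node of degree three the vectors $n_{ij}$ are constant, horizontal, and lie in an open half-plane. Choose a constant $E_i$ having positive products with them, and let these products be the $\rho_{ij}$. No two nodes are adjacent, so these choices do not conflict. Put $\rho_{ij}=1$ on all other edges. At every remaining vertex, (13) consists of at most two independent linear equations.

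Fix $X_0$ so large that Lemma 7 applies, that (11) and (13) hold for parameters in $[0,h_0]$, and that each curve stays within horizontal distance $1/10$ of its vertex. Let $E_i^*$ be the horizontal vector perpendicular to $E_i$ with $\det(E_i,E_i^*)=1$. Write $\mu_i(h)$ for the density of $\mu_i$. For small $s_0>0$ define the solids

$$\Omega_i=\big\{\Gamma_i(h)+sE_i(h)+uE_i^*(h):\ h\in I,\ 0<s\le s_0,\ 0<u<w_i(s)\mu_i(h)\big\},$$

where $w_i(s)=s^2$ for red $i$, and $w_i(s)=s^2(1+\sqrt s)$ for blue $i$. The parametrization is injective, with volume element $dh\,ds\,du$.

Let $J$ be the union of the red solids and $A$ the union of the blue ones. For small $s_0$ the solids are disjoint, and nonadjacent solids of opposite colors are more than $1$ apart.

Consider an edge $ij$. Let $x\in\Omega_i$ and $y\in\Omega_j$ have coordinates $(h,s,u)$ and $(k,\tau,u')$, and put $\sigma=k-f_{ij}(h)$. By (13),

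$$\|y-x\|^2=\|\Gamma_j(k)-\Gamma_i(h)\|^2+2\rho_{ij}(\tau-s)+O\big(|\sigma|(s+\tau)+s^2+\tau^2\big), \tag{14}$$

with constants independent of $s_0\le1$. We claim that, for small $s_0$, we have $z(J,A,1)=|J|$ if and only if (P2) is feasible.

Suppose that (P2) is feasible. Couple the parameters $(i,h)$ and $(j,k)$ as in Lemma 4, so that $\sigma=0$. Independently, send $s$ to $\tau=s-C_1s^2$, and distribute $u,u'$ uniformly over their intervals. For a large constant $C_1$, (11) and (14) give $\|x-y\|\le1$. For small $s_0$,

$$s^2\,ds=\tau^2(1+O(\tau))\,d\tau\le\tau^2(1+\sqrt\tau)\,d\tau.$$

So the capacity of $A$ is respected, and we have a plan of mass $|J|$. Lemma 1 gives $z=|J|$.

Conversely, suppose that a plan has mass $|J|$. If $\|x-y\|\le1$, then (11) and (14) give

$$\tfrac c2\sigma^2+2\rho_{ij}\tau-C\tau^2\le2\rho_{ij}s+Cs^2.$$

For small $s_0$ this implies $\tau\le s+O(s^2)$ and $\sigma=O(\sqrt s)$.

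Restrict the plan to $s\le\eta$, multiply it by $3/\eta^3$, and project it onto the coordinates $(i,h,j,k)$. The red marginals are exactly the $\mu_i$. The blue marginals are at most $(1+o(1))\mu_j$ as $\eta\to0$. The support satisfies $|k-f_{ij}(h)|=O(\sqrt\eta)$. A weak limit point therefore sends all the red mass to corresponding parameters, within the blue capacities. By Lemma 4, (P2) is feasible, and the claim is proved.

Finally, the construction is effective. The conditions on the drawing, the definitions of the implicit functions, and the local estimates above are first-order statements about real numbers. Quantifier elimination [3] therefore yields algebraic coordinates and valid constants. Suitable $X_0$ and $s_0$ are computed from these constants. It also yields descriptions of $J$ and $A$ with integer coefficients. By Lemma 7, $z(J,A,1)=|J|$ exactly when the given program never halts. ∎

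## 3. Numerical Consequences

The cost of a grid method grows as a power of $1/\varepsilon$. Under a standard hypothesis, some such power is necessary for every method.

**COROLLARY 1.** *Assume the exponential time hypothesis [9]. There is a $c>0$ such that no algorithm computes $z$ within $\varepsilon$, for all plane polygonal instances of input length $L$, in time $L^{O(1)}\varepsilon^{-c}$.*

*Proof.* By the sparsification lemma [9] and the usual reduction from 3-SAT, there is a $c'>0$ such that the partition problem for $n$ integers of $O(n)$ bits cannot be solved in time $O(2^{c'n})$. For these instances, Lemmas 2 and 3 give $L=n^{O(1)}$ and $1/\varepsilon=2^{O(n)}$. ∎

In space, no precision computed in advance suffices to settle whether all the soil can be moved.

**COROLLARY 2.** *No algorithm produces, from bounded semialgebraic regions $J,A\subset\mathbb R^3$, a rational $\varepsilon>0$ such that either $z(J,A,1)=|J|$ or $z(J,A,1)\le|J|-\varepsilon$.*

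*Proof.* Such regions can be approximated effectively in measure by unions of cubes. By (10) and the algorithm of Theorem 2, which does not use disjointness, $|J|-z$ can then be computed within $\varepsilon/3$. This would decide whether $z=|J|$, contrary to Theorem 3. ∎

These are worst-case statements, and the regions constructed have very thin components. We have not determined whether $z=|J|$ is decidable for polygonal or polyhedral regions, or for semialgebraic regions of the plane.
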